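# Sharp oracle inequalities for locally private density estimation under Hellinger loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density on $[0,1]^d$ from $n$ observations released under non-interactive local $\alpha$-differential privacy. We prove a Hellinger oracle inequality in which $\sqrt f$ is approximated by piecewise polynomials of any fixed degree. It holds in every dimension and for every $\alpha\in(0,\infty]$, and it contains, up to a constant, Sart's inequality for univariate histograms. For $\alpha\le1$ and partitions of depth $O(\log N)$, where $N=n\alpha^2$, we derive three simple forms of it whose logarithmic factors no non-interactive procedure can improve. For $\alpha\le1$, we deduce that the non-interactive minimax squared Hellinger risk is of exact order $N^{-\beta/(2\beta+d)}$ when $\sqrt f$ lies in a large enough ball of $B^\beta_{p,\infty}$ with $\beta>d(1/p-1/2)_+$. Non-interactive adaptation over a bounded interval of smoothness replaces $N$ by $N/\log N$, and this loss is unavoidable.

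## 1. Introduction

Let $X_1,\dots,X_n$ be independent variables with an unknown density $f$ on $\Omega=[0,1]^d$. The statistician sees only $Y_1,\dots,Y_n$, where the $Y_i$ are drawn independently from kernels $Q_i(\cdot\mid X_i)$ such that
$$Q_i(E\mid x)\le e^\alpha Q_i(E\mid x')\quad\text{for all }x,x'\in\Omega\text{ and all events }E.\tag{1}$$
There is no constraint when $\alpha=\infty$. A *procedure* is a choice of such kernels and of a non-negative estimator based on the $Y_i$. All procedures in this paper are thus non-interactive. The loss is
$$h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2 .$$
The minimax risk $\mathcal R_\alpha(\mathcal F)$ is the infimum over all procedures of $\sup_{f\in\mathcal F}\mathbb E\,h^2(f,\hat f)$. We write $N=n\alpha^2$.

For $L^q$ losses, private minimax rates were obtained in [DJW18, BDKS20], and the logarithmic cost of adaptation in $L^2$ is studied in [CCV25]. Univariate piecewise polynomial models are treated in [AAS26] for the total variation loss. The approximation term there is a total variation distance, which may be of order $h$ rather than $h^2$.

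The closest work, and the best result known to us for the Hellinger loss, is due to Sart [Sar23]. For $d=1$, his Theorem 2 is an oracle inequality over histograms on dyadic partitions. When $\alpha\le1$ and the depth is $O(\log n)$, it charges a cell $I$ the amount
$$\frac{\rho^2}{\max\{\mathbb P(X_1\in I),\rho\}},\qquad\text{with}\qquad\rho^2\asymp\frac{\log^3n\,(\log\log n)^2}{N}.$$
It gives the minimax rates for smoothness $\beta<1$, up to logarithmic factors.

We improve this theorem in two respects.

First, we replace histograms by squares of piecewise polynomials, in any dimension. When $d=1$ the knots may be anywhere on a fine grid. The difficulty comes from the zeros of $f$. For instance, the moments of $x^2$ and $x^2+t$ on $[0,1]$ differ by $O(t)$, whereas their squared Hellinger distance is of order $t^{3/2}\gg t^2$. We show that this instability does not occur between squares of polynomials, with a bound that tolerates Hellinger perturbations (Lemma 2).

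Second, we determine the logarithmic factors. For $\alpha\le1$ and depth of order $\log N$, the right value of $\rho^2$ above is $\log^2N/N$. If every cell is simply charged $\rho$, the right value is $\log N/N$. Both follow from a single inequality (Theorem 2), and both have matching lower bounds (Theorem 4). As a result we obtain exact minimax and adaptive rates, with no upper limit on the smoothness of $\sqrt f$. The optimality statements concern $\alpha\le1$ only.

We write $P_g(I)=\int_Ig$, and $\|\cdot\|_I$ for the norm of $L^2(I)$. The space of polynomials of total degree at most $r$ is $\mathcal P_r$. The symbol $|\cdot|$ denotes cardinality, volume or Euclidean length, and $|\cdot|_\infty$ is the maximum norm. Unless otherwise stated, the constants $c,C>0$ depend only on $d$ and $r$; their values may vary.

Section 2 contains the mechanism, the oracle inequality and its optimality. Section 3 is devoted to Besov classes, and Section 4 to the proofs.

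## 2. Privacy mechanism and estimation procedure

We fix a degree $r\ge0$, a depth $\ell\ge1$, and weights $w_0,\dots,w_\ell\ge0$ with sum at most $1$. The weights distribute the privacy budget among the scales.

### 2.1. Privacy mechanism

Let $\mathcal I_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$, and let $\mathcal I=\bigcup_{j\le\ell}\mathcal I_j$. The level of a cube $I$ is denoted by $j(I)$.

Let $\varphi:\Omega\to[0,1]^D$ list the $D$ monomials of degree at most $2r$, beginning with the constant $1$. Let $\varphi_I$ be $\varphi$ rescaled to $I$ and extended by zero. For an integrable $g\ge0$, put
$$\mu_I(g)=\int\varphi_I\,g .$$
The first coordinate of $\mu_I(g)$ is $P_g(I)$, and all coordinates lie in $[0,P_g(I)]$.

With $\bar\alpha=\max\{\alpha,1\}$, define
$$\bar w_j=\frac{w_j}2+2^{-j-2},\quad\pi_j=\min\{1,\bar\alpha\bar w_j\},\quad a_j=\frac{\alpha\bar w_j}{3\pi_j},\quad n_j=n\pi_j,\quad\sigma_j=\frac1{a_j\sqrt{n_j}} .$$
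For $\alpha=\infty$ this means $\pi_j=1$, $a_j=\infty$ and $\sigma_j=0$.

Each individual draws a set $\mathcal J$ of levels, independently of $X$, by systematic sampling. All levels with $\pi_j=1$ belong to $\mathcal J$. For the others, half-open intervals of lengths $\pi_j$ are placed end to end, and $j$ is kept if its interval meets $\mathbb Z$ shifted by a uniform variable on $[0,1)$. Thus $\mathbb P(j\in\mathcal J)=\pi_j$. The release $Y$ consists of $\mathcal J$ and the vectors
$$Y(I)=\varphi_I(X)+\frac{2D}{a_j}W(I),\qquad j\in\mathcal J,\ I\in\mathcal I_j,$$
where the $W(I)$ have independent coordinates with density $e^{-|x|}/2$.

**Proposition 1.** *This mechanism satisfies (1).*

When $\alpha\le1$, an individual reports at most one level, as in the range query protocols of [CKS19]. In that case
$$\frac1{n_j}\le\sigma_j^2=\frac9{N\bar w_j}\le\frac{18}{Nw_j}.\tag{2}$$
For every $\alpha$ we have $1/n_j\le1/n+\sigma_j^2$, because $a_j\le1$ whenever $\pi_j<1$.

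### 2.2. Collection of partitions

Let $\mathcal M_\ell$ be the set of partitions of $\Omega$ into cubes of $\mathcal I$. For $d=1$ this is the collection used in [Sar23]. We need three facts about it.

- The common refinement $m\vee m'$ of two such partitions is contained in $m\cup m'$.
- Every $I\in m$ satisfies $j(I)+1\le|m|$.
- At most $4^k$ partitions have $k$ cells, since the associated tree has fewer than $2k$ nodes and is coded by one bit per node.

For $d=1$, let $\mathcal S$ be the family of subsets of the grid $2^{-\ell}\mathbb Z\cap(0,1)$. For $d\ge2$, let $\mathcal S=\{\varnothing\}$. We write $m\vee S$ for the partition obtained by cutting the cells of $m$ at the points of $S\in\mathcal S$. The model attached to a partition $m$ is
$$F_m=\Big\{\sum_{I\in m}U_I^2\mathbf 1_I:\ U_I\in\mathcal P_r\Big\}.$$
For $r=0$ it consists of the non-negative histograms on $m$.

### 2.3. Estimation procedure

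Let $k_j$ be the number of individuals who report level $j$, and call the level *filled* if $k_j\ge n_j/2$. For $I$ in a filled level, let $Z_I$ be the average of the $k_j$ available vectors $Y_i(I)$, with each coordinate clipped to $[0,1]$. For the other cubes, set $Z_I=0$.

For $p,s\ge0$, let $v(p,s)=s^2/(p+s)$, with $v(0,0)=0$. For a density $g$, a cube $I\in\mathcal I_j$ and $x\ge0$, put
$$u_I(g,x)=v\big(P_g(I),\sigma_j\sqrt x\big)+\frac x{n_j}.$$
The costs of a partition $m\in\mathcal M_\ell$ and of an additional knot are
$$\upsilon_m(g)=\max\Big\{\sum_{I\in m}u_I(g,x_I):\ 0\le x_I\le j(I)+1,\ \sum_{I\in m}x_I\le|m|\Big\},\tag{3}$$
$$\tau=\max_{j\le\ell}\Big\{\sigma_j\sqrt{j+1}+\frac{j+1}{n_j}\Big\}.$$
The $x_I$ in (3) replace the factor $\log(n/|I|)$ of [Sar23]. A single one may be as large as the depth of its cell plus one, but their average is at most $1$.

We measure the complexity of $g$ by
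$$K(g)=\min_{m\in\mathcal M_\ell,\,S\in\mathcal S}\big\{h^2(g,F_{m\vee S})+\upsilon_m(g)+|S|\tau\big\}.$$
To measure its disagreement with the data, let $L_I(g)=v\big(P_g(I),|Z_I-\mu_I(g)|_\infty\big)$ and $L_m(g)=\sum_{I\in m}L_I(g)$, and set
$$\Delta(g)=\max_{m\in\mathcal M_\ell}\big(L_m(g)-\kappa\upsilon_m(g)\big)_++\sum_{I\in\mathcal I}\big(L_I(g)-\kappa\tau\big)_+ .$$
The estimator $\hat f$ is a density that minimises $K+\Delta$ over all densities, to within $1/n$. This criterion is continuous on $L^1$, so $\hat f$ can be chosen measurably from a fixed countable dense set.

Trading complexity against a multiscale fit is a classical principle; see [Nem00]. The penalised maximum is in the spirit of the Lepski-type rule of [Sar23].

### 2.4. A non-asymptotic risk bound

**Theorem 2.** *There are $\kappa\ge1$ and $C$, depending only on $d$ and $r$, such that for all $n,\ell\ge1$, all $\alpha\in(0,\infty]$, all weights and all densities $f$,*
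$$\mathbb E\,h^2(f,\hat f)\le C\min_{m\in\mathcal M_\ell,\,S\in\mathcal S}\big\{h^2(f,F_{m\vee S})+\upsilon_m(f)+|S|\tau\big\}.$$

Since $h^2(f,\hat f)\le1$, only $\min\{1,\upsilon_m(f)\}$ matters. We record two bounds on it.

Suppose that $(j+1)\sigma_j^2\le A\rho_j^2$ for all $j$, where $A\ge1$ and $\rho_j\ge0$. Then
$$\min\{1,\upsilon_m(f)\}\le3A\sum_{I\in m}v\big(P_f(I),\rho_{j(I)}\big)+\frac{|m|}n,\tag{4}$$
and the last term can be omitted if $\alpha\le1$. Indeed, the right-hand side exceeds $1$ if some $\rho_{j(I)}>1$. Otherwise $\rho_j^2\le2v(P_f(I),\rho_j)$, and we use $u_I(f,x)\le Av(P_f(I),\rho_j)+A\rho_j^2+x/n$ for $x\le j+1$. By (2), the term $x/n$ is not needed when $\alpha\le1$.

For $\alpha\le1$, let $s^2=|m|\sum_{I\in m}\sigma_{j(I)}^2$. The Cauchy–Schwarz inequality and (2) give $\upsilon_m(f)\le s+s^2$, so that
$$\min\{1,\upsilon_m(f)\}\le2\Big(|m|\sum_{I\in m}\sigma_{j(I)}^2\Big)^{1/2}.\tag{5}$$

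To compare with [Sar23], take $d=1$, $r=0$, $n\ge3$, $\delta=1/\log\log n$ and $w_j=(1+1/\delta)^{-1}(1+j)^{-1-\delta}$. The noise level of that paper is
$$\rho_j=\frac2{\alpha w_j}\sqrt{\frac{\log(n2^j)}n}.$$
Since $\sigma_j\le6/(\alpha w_j\sqrt n)$, inequality (4) holds with $A=18$. Moreover $v(p,\rho)\le\rho^2/\max\{p,\rho\}\le\rho$. Our estimator therefore satisfies the bound of [Sar23, Theorem 2], up to a constant, for every $\alpha\in(0,\infty]$ and every $\ell\le n$.

Equal weights give the following three forms.

**Corollary 3.** *Let $\alpha\le1$ and $w_j=1/(\ell+1)$. For every density $f$,*
$$\mathbb E\,h^2(f,\hat f)\le C\min_{m\in\mathcal M_\ell}\Big\{h^2(f,F_m)+\sum_{I\in m}v\big(P_f(I),\ell/\sqrt N\big)\Big\},\tag{6}$$
$$\mathbb E\,h^2(f,\hat f)\le C\min_{m\in\mathcal M_\ell}\Big\{h^2(f,F_m)+|m|\sqrt{\ell/N}\Big\}.\tag{7}$$
*If $d=1$, then for every partition $m$ into intervals with endpoints in $2^{-\ell}\mathbb Z$,*
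$$\mathbb E\,h^2(f,\hat f)\le C\Big\{h^2(f,F_m)+|m|\,\ell/\sqrt N\Big\}.\tag{8}$$

The first two bounds follow from (2), (4) and (5). For (8), apply Theorem 2 to the partition $\{\Omega\}$ and the knots of $m$, and note that $\upsilon_{\{\Omega\}}(f)\le\tau$ and $\min\{1,\tau\}\le C\ell/\sqrt N$.

### 2.5. Optimality of the risk bound

Given positive numbers $\rho_0,\dots,\rho_\ell$, let $A^*$ be the infimum of the $A\ge1$ for which some procedure satisfies, for every density $f$,
$$\mathbb E\,h^2(f,\hat f)\le A\min_{m\in\mathcal M_\ell}\Big\{h^2(f,F_m)+\sum_{I\in m}v\big(P_f(I),\rho_{j(I)}\big)\Big\}.\tag{9}$$

**Theorem 4.** *Let $\alpha\le1$, $N\ge2$ and $2\le\ell\le\omega\log N$ for some $\omega\ge1$. The following hold with constants depending only on $d,r,\omega$.*

*(i) If $\rho_0=\rho_1=\rho_2\le\rho_3\le\dots\le\rho_\ell$, then*
$$A^*\asymp1+\frac1N\sum_{j=0}^\ell\frac{j+1}{\rho_j^2}.$$

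*(ii) If a procedure has risk at most $|m|\rho$ for every $m\in\mathcal M_\ell$ and every histogram density on $m$, then $\rho\ge c\sqrt{\ell/N}$.*

*(iii) If $d=1$, every procedure has risk at least $c\,\ell/\sqrt N$ at some step density with at most five pieces and knots in $2^{-\ell}\mathbb Z$.*

Part (i) describes, among these sequences, exactly which noise levels are possible in an inequality of Sart's form. For a constant sequence the condition is $\rho\gtrsim\ell/\sqrt N$. Thus the noise levels in (6), (7) and (8) are all optimal in this range of depths.

### 2.6. A version based on dynamic programming

We make no claim that $\hat f$ can be computed quickly. For additive penalties, however, the selection rule of [Sar23] can be combined with local polynomial fits.

Let $\hat U_I\in\mathcal P_r$ be a measurable minimiser of $|\mu_I(U^2)-Z_I|_\infty$, and let $\hat f_m=\sum_{I\in m}\hat U_I^2\mathbf 1_I$. Take $\rho_j,\lambda_j\ge0$ such that, for all $m$ and $f$,
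$$\upsilon_m(f)\le\operatorname{pen}(m):=\sum_{I\in m}\big\{v(P_f(I),\rho_{j(I)})+\lambda_{j(I)}\big\}.$$
Define $\widehat{\operatorname{pen}}(m)$ by replacing $P_f(I)$ with the first coordinate of $Z_I$. Let $\hat m$ minimise over $\mathcal M_\ell$ the criterion
$$\Gamma(m)=\max_{m'\in\mathcal M_\ell\text{ refining }m}\big\{h^2(\hat f_m,\hat f_{m'})-\kappa'\widehat{\operatorname{pen}}(m')\big\}+2\kappa'\widehat{\operatorname{pen}}(m).$$
Let $\tilde f=\hat f_{\hat m}/\int\hat f_{\hat m}$, with $\tilde f=1$ if the integral vanishes.

**Proposition 5.** *For a suitable $\kappa'$ depending only on $d$ and $r$, and every density $f$,*
$$\mathbb E\,h^2(f,\tilde f)\le C\min_{m\in\mathcal M_\ell}\{h^2(f,F_m)+\operatorname{pen}(m)\}.$$

The choice $\rho_j=\sigma_j\sqrt{j+1}$, $\lambda_j=\rho_j^2+1/n$ recovers Sart's bound and (6), with the respective weights. For $\alpha\le1$ and equal weights, the choice $\rho_j=0$, $\lambda_j=\max_k(\sigma_k+\sigma_k^2)$ gives (7).

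The criterion $\Gamma$ is a sum over the cells of $m$, and each term is obtained by one upward pass through the corresponding subtree. Once the fixed-dimensional fits $\hat U_I$ are known, finding $\hat m$ takes $O(\ell2^{d\ell})$ additions, comparisons and evaluations of $\big\||\hat U_J|-|\hat U_I|\big\|_I$.

## 3. Minimax rates

### 3.1. Hölder and Besov classes

Let $\beta,R>0$, $p\in(0,\infty]$ and $k=\lfloor\beta\rfloor+1$. Denote by $\nabla_z^kg$ the $k$th finite difference of $g$ with step $z$, defined at the points $x$ such that $x$ and $x+kz$ lie in $\Omega$. The class $B^\beta_{p,\infty}(R)$ consists of the $g\in L^p(\Omega)$ with
$$\|\nabla_z^kg\|_p\le R|z|^\beta\quad\text{for all }z.$$
For $p=\infty$ this is a Hölder–Zygmund class. The classes grow as $p$ decreases.

For $q\in\{1,2\}$, let $\mathcal F_q(\beta,p,R)$ be the set of densities $f$ with $f^{1/q}\in B^\beta_{p,\infty}(R)$. We call $(q,\beta,p)$ *admissible* if
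$$q=2\text{ and }\beta>d(1/p-1/2)_+,\qquad\text{or}\qquad q=1\text{ and }d(1/p-1)_+<\beta<1 .$$
The exponent of the rate is
$$\theta_q(\beta)=\frac{q\beta}{2(q\beta+d)}.$$

### 3.2. Minimax rates over Besov classes

In this subsection $\alpha\le1$. The constants, and the threshold in "$N$ large", may depend on the parameters of the classes, but not on $n$ or $\alpha$.

**Theorem 6.** *Let $(q,\beta,p)$ be admissible. There is $R_0=R_0(\beta,d)$ such that, for $R\ge R_0$ and $N$ large,*
$$\mathcal R_\alpha\big(\mathcal F_q(\beta,p,R)\big)\asymp N^{-\theta_q(\beta)}.$$

For $d=1$ and $\beta<1$, this closes both logarithmic gaps in [Sar23, Proposition 4]. The densities may vanish and may be unbounded. The weights used for the upper bound depend on $\beta$, and the next theorem gives the price of not knowing it.

**Theorem 7.** *(i) Take $\ell=\lceil\log^2N\rceil$ and $w_j=\log N/(\log N+j+1)^2$. For every admissible $(q,\beta,p)$ with $\beta<r+1$, every $R>0$ and $N$ large,*
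$$\sup_{f\in\mathcal F_q(\beta,p,R)}\mathbb E\,h^2(f,\hat f)\le C\Big(\frac{\log N}N\Big)^{\theta_q(\beta)}.$$

*(ii) Let $q\in\{1,2\}$, $p\in(0,\infty]$, $0<\beta_1<\beta_2$ and $R\ge R_0(\beta_2,d)$. For $N$ large and every procedure, there is $\beta\in[\beta_1,\beta_2]$ such that*
$$\sup_{f\in\mathcal F_q(\beta,p,R)}\mathbb E\,h^2(f,\hat f)\ge c\Big(\frac{\log N}N\Big)^{\theta_q(\beta)}.$$

## 4. Proofs

### 4.1. Proof of Proposition 1

Assume $\alpha<\infty$. The vector $(\varphi_I(x))_{I\in\mathcal I_j}$ has $\ell^1$ norm at most $D$. Given $\mathcal J$, the likelihood ratio between two values of $x$ is therefore at most $\exp(\sum_{j\in\mathcal J}a_j)$.

Since $\sum_j\bar w_j\le1$, the levels with $\pi_j=1$ contribute at most $\alpha/3$ to this sum. The intervals of the other levels have total length at most $\bar\alpha$. At most $\lceil\bar\alpha\rceil\le2\bar\alpha$ of them are kept, and each has $a_j=\alpha/(3\bar\alpha)$. The sum is thus at most $\alpha$. The law of $\mathcal J$ does not depend on $x$, so (1) follows. ∎

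### 4.2. Proof of Theorem 2

We begin with the deterministic part of the argument.

**Lemma 1.** *The function $v$ is non-increasing in $p$, non-decreasing in $s$, and at most $\min\{s,s^2/p\}$. For $\lambda\ge1$,*
$$v(p,\lambda s)\le\lambda^2v(p,s),\qquad v(p,s+s')\le2v(p,s)+2v(p,s').$$
*If $b\ge0$ and $p'\le\lambda(p+b)$, then*
$$v(p,s)\le\lambda v(p',s)+b.\tag{10}$$
*For all $p,p'\ge0$ and $\eta\in(0,1]$,*
$$v(p,s)\le(2/\eta)\,v(p',s)+\eta(\sqrt p-\sqrt{p'})^2.\tag{11}$$

*Proof.* The first assertions are immediate. As $v$ is $1$-Lipschitz in $p$,
$$v(p,s)\le v(p+b,s)+b\le v(p'/\lambda,s)+b\le\lambda v(p',s)+b .$$
For (11), take $\lambda=2/\eta$ and $b=\eta(\sqrt p-\sqrt{p'})^2$. ∎

We use two properties of polynomials. First, let $I\subset B$ be cubes whose sides have ratio at most $4$. By scaling and equivalence of norms,
$$\|U\|_B\le C\|U\|_I\qquad(U\in\mathcal P_r).\tag{12}$$
Second, we have a product inequality of Gelfond type:
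$$\|U\|_I\|V\|_I\le C|\mu_I(UV)|_\infty\qquad(U,V\in\mathcal P_r),\tag{13}$$
where $\mu_I$ is extended linearly. To see it, reduce by scaling to $I=\Omega$ and $\|U\|_I=\|V\|_I=1$. Then $UV$ is a non-zero element of $\mathcal P_{2r}$, so it is not orthogonal to all monomials of degree at most $2r$. Compactness of the unit spheres gives (13).

For an integrable $g\ge0$, write $\varepsilon_B(g)=\min_{U\in\mathcal P_r}\big\|\sqrt g-|U|\big\|_B$. Then $\sum_{B\in m}\varepsilon_B^2(g)=2h^2(g,F_m)$.

The next lemma is the key step. Its use of the product $\|U-V\|\,\|U+V\|$ is borrowed from the stability analysis of real phase retrieval [EM14].

**Lemma 2.** *Let $I\in\mathcal I$ and $B\supset I$ be as in (12). For all integrable $f,g\ge0$,*
$$\|\sqrt f-\sqrt g\|_B^2\le C\Big\{\varepsilon_B^2(f)+\varepsilon_B^2(g)+v\big(P_f(I)+P_g(I),\,|\mu_I(f)-\mu_I(g)|_\infty\big)\Big\}.$$

*Proof.* Let $U$ and $V$ attain $\varepsilon_B(f)$ and $\varepsilon_B(g)$. Put
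$$\varepsilon^2=\varepsilon_B^2(f)+\varepsilon_B^2(g),\quad s^2=P_f(I)+P_g(I),\quad t^2=\|U\|_I^2+\|V\|_I^2,\quad y=|\mu_I(f)-\mu_I(g)|_\infty .$$
The triangle inequality gives $|s-t|\le\varepsilon$. By the parallelogram law, after changing the sign of $V$ if necessary,
$$\|U-V\|_I\le t\le\|U+V\|_I .$$
If $s\le2\varepsilon$, then $\|U-V\|_I\le3\varepsilon$.

Otherwise $s/2\le t\le3s/2$. By the Cauchy–Schwarz inequality, $\int_I|f-U^2|$ and $\int_I|g-V^2|$ are each at most $\varepsilon(s+t)$. Applying (13) to $U-V$ and $U+V$ yields
$$\frac s2\|U-V\|_I\le C|\mu_I(U^2-V^2)|_\infty\le C(y+5\varepsilon s).$$
Since $y\le s^2$, we have $y^2/s^2\le2v(s^2,y)$.

In both cases, $\|U-V\|_I^2\le C\{\varepsilon^2+v(s^2,y)\}$. Finally $\|\sqrt f-\sqrt g\|_B\le2\varepsilon+\|U-V\|_B$, and (12) concludes the proof. ∎

**Lemma 3.** *For all densities $f,g$ and all values of the data,*
$$h^2(f,g)\le C_\kappa\{K(f)+\Delta(f)+K(g)+\Delta(g)\},$$
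*where $C_\kappa$ depends only on $d,r,\kappa$.*

*Proof.* Let $(m,S)$ attain $K(f)$ and let $(m',S')$ attain $K(g)$. Consider the cells $B$ of $(m\vee m')\vee(S\cup S')$. If $B\in m\vee m'$, put $I(B)=B$.

Other cells occur only when $d=1$. There are at most $2(|S|+|S'|)$ of them, and they are intervals with endpoints in $2^{-\ell}\mathbb Z$. Each contains some $I(B)\in\mathcal I$ with $|I(B)|\ge|B|/4$: take $B$ itself if $|B|=2^{-\ell}$, and otherwise use the level $j$ with $|B|/4<2^{-j}\le|B|/2$.

Apply Lemma 2 to each pair $I(B)\subset B$. By Lemma 1, its last term is at most $2L_{I(B)}(f)+2L_{I(B)}(g)$. We sum over $B$, using $m\vee m'\subset m\cup m'$ and the definition of $\Delta$. This gives
$$h^2(f,g)\le C'_\kappa\{K(f)+K(g)+\Delta(f)+\Delta(g)+\upsilon_m(g)+\upsilon_{m'}(f)\}.$$
Now $\sum_{I\in m}(\sqrt{P_f(I)}-\sqrt{P_g(I)})^2\le2h^2(f,g)$. Hence (11) implies
$$\upsilon_m(g)\le(2/\eta)\upsilon_m(f)+2\eta h^2(f,g)\le(2/\eta)K(f)+2\eta h^2(f,g).$$
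The symmetric bound holds for $\upsilon_{m'}(f)$. Taking $\eta=\min\{1,1/(8C'_\kappa)\}$ proves the lemma. ∎

It remains to show that $\mathbb E\Delta(f)\le CK(f)$. From now on $f$ is the true density, and we abbreviate $P=P_f$, $u_I(x)=u_I(f,x)$, $L_I=L_I(f)$ and $\upsilon_m=\upsilon_m(f)$.

By Lemma 1, $u_I(\lambda x)\le\lambda u_I(x)$ for $\lambda\ge1$. Two particular choices of $(x_I)$ in (3) give
$$\upsilon_m\ge\sum_{I\in m}u_I(1)\ge\frac1n,\qquad\upsilon_m\ge\frac{j(I)+1}{n_{j(I)}}\quad(I\in m).\tag{14}$$

The next lemma will let us absorb every remainder term into $K(f)$.

**Lemma 4.** *There is $C_1\ge1$ such that $u_I(1)\le C_1^{j+1}K(f)$ for all $j\le\ell$ and $I\in\mathcal I_j$.*

*Proof.* We first check that, for all levels $j,k$,
$$\sigma_j\le2^{j+2}\sigma_k,\qquad1/n_j\le2^{j+2}/n_k.\tag{15}$$
This is trivial for $\alpha=\infty$. Otherwise $\sigma_j=3\sqrt{\pi_j}/(\alpha\bar w_j\sqrt n)$ and $1/n_j$ are non-increasing functions of $\bar w_j$, which settles the case $\bar w_j\ge\bar w_k$. If $\bar w_j<\bar w_k$, both $\sigma_j/\sigma_k$ and $n_k/n_j$ are at most $\bar w_k/\bar w_j\le2^{j+2}$.

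Let $(m,S)$ attain $K(f)$. If $S\ne\varnothing$, then $u_I(1)\le\tau\le K(f)$. Otherwise choose $J\in m$ meeting $I$, and let $b=\varepsilon_J^2(f)\le2K(f)$. We claim that
$$P(J)\le C^{j+1}(P(I)+b).$$
This is clear if $J\subset I$. If $I\subset J$, let $U$ attain $\varepsilon_J(f)$. Applying (12) at most $j$ times,
$$\sqrt{P(J)}\le\|U\|_J+\sqrt b\le C^j\big(\sqrt{P(I)}+\sqrt b\big)+\sqrt b,$$
which proves the claim. By (10) and (15), $u_I(1)\le C^{j+1}u_J(1)+b$ with a larger $C$. Finally $u_J(1)\le K(f)$ by (14). ∎

For $I$ in a filled level, let $\xi_I$ be the least integer $x\ge1$ such that $L_I\le C_2u_I(x)$, where $C_2\ge1$ is chosen below. This integer exists because $L_I\le1$. For the other cubes, set $\xi_I=1$.

**Lemma 5.** *There are $C_2,C_3$ such that every family $\mathcal A\subset\mathcal I$ of pairwise disjoint cubes satisfies*
$$\mathbb E\exp\Big(\frac12\sum_{I\in\mathcal A}\xi_I\Big)\le C_3^{|\mathcal A|}.$$

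*Proof.* We work conditionally on $\mathcal J_1,\dots,\mathcal J_n$. It suffices to prove, for all such families and all integers $x_I\ge1$, that
$$\mathbb P(\xi_I>x_I\text{ for all }I\in\mathcal A)\le\prod_{I\in\mathcal A}2De^{-x_I}.\tag{16}$$
Indeed, (16) applied to the cubes with $x_I\ge2$ gives $\mathbb P(\xi_I=x_I\text{ for all }I)\le\prod_I2De^{1-x_I}$, and the lemma follows by summation.

The event in (16) is empty unless every $I\in\mathcal A$ lies in a filled level and $x_I\le n_{j(I)}$, so we assume this. For $I\in\mathcal A$ of level $j$, put
$$s_j=\frac{2D}{a_j},\qquad V_I=\frac{P(I)+2s_j^2}{k_j},\qquad c_I=\frac{\max\{1,2s_j\}}{k_j},\qquad y_I=2\sqrt{x_IV_I}+2c_Ix_I .$$
Since $k_j\ge n_j/2$ and $x_I\le n_j$,
$$y_I\le C\Big(\sqrt{x_IP(I)/n_j}+\sigma_j\sqrt{x_I}+x_I/n_j\Big).$$
By Lemma 1, $v(P(I),y_I)\le C_2u_I(x_I)$ for a suitable $C_2$. Clipping does not increase the error. Hence $\xi_I>x_I$ implies that some coordinate of the unclipped average differs from its mean by more than $y_I$.

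Fix a coordinate and a sign for each $I$; there are $(2D)^{|\mathcal A|}$ choices. Let $e_I$ be the corresponding signed error, and let $\lambda_I=\min\{\sqrt{x_I/V_I},1/c_I\}$.

Apart from the Laplace noise, individual $i$ contributes $G_i-\mathbb EG_i$ to $\sum_I\lambda_Ie_I$, where $G_i$ is a function of $X_i$. Because the cubes are disjoint,
$$|G_i|\le1,\qquad\sum_i\mathbb EG_i^2\le\sum_I\lambda_I^2P(I)/k_{j(I)} .$$
We use $e^t\le1+t+t^2$ for $|t|\le1$. For a Laplace variable $W$, we use $\mathbb Ee^{tW}=(1-t^2)^{-1}\le e^{2t^2}$ for $|t|\le1/2$. By independence,
$$\mathbb E\exp\Big(\sum_I\lambda_Ie_I\Big)\le\exp\Big(\sum_I\lambda_I^2V_I\Big)\le\exp\Big(\sum_Ix_I\Big).$$
As $\lambda_Iy_I\ge2x_I$, Markov's inequality gives $\mathbb P(e_I>y_I\text{ for all }I)\le\exp(-\sum_Ix_I)$. A union bound over the choices proves (16). ∎

**Lemma 6.** *If $\kappa$ is large enough in terms of $d$ and $r$, then $\mathbb E\Delta(f)\le CK(f)$.*

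*Proof.* Write $\xi_m=\sum_{I\in m}\xi_I$. For $\Lambda\ge1$, set
$$\Xi=\sum_{I\in\mathcal I}C_1^{j(I)+1}\xi_I\mathbf 1\{\xi_I>\Lambda(j(I)+1)\}+\sum_{m\in\mathcal M_\ell}C_1^{|m|}\xi_m\mathbf 1\{\xi_m>\Lambda|m|\}.$$
Since $t\mathbf 1\{t>a\}\le4e^{t/2-a/4}$, Lemma 5 gives
$$\mathbb E\,\Xi\le4C_3\sum_{j\ge0}2^{dj}\big(C_1e^{-\Lambda/4}\big)^{j+1}+4\sum_{k\ge1}\big(4C_1C_3e^{-\Lambda/4}\big)^k .$$
We fix $\Lambda$ so that this is at most $1$.

For every $m$, we have
$$\sum_{I\in m}u_I(\xi_I)\le\Lambda\upsilon_m+K(f)\,\Xi .\tag{17}$$
If $\xi_m>\Lambda|m|$, this follows from $u_I(\xi_I)\le\xi_Iu_I(1)$, Lemma 4 and $j(I)+1\le|m|$. Otherwise the numbers $x_I=\Lambda^{-1}\xi_I\mathbf 1\{\xi_I\le\Lambda(j(I)+1)\}$ are feasible in (3). The cubes with $x_I>0$ then contribute at most $\Lambda\upsilon_m$, and the others are covered by the first sum in $\Xi$. Similarly, since $u_I(j(I)+1)\le\tau$,
$$\sum_{I\in\mathcal I}\big(u_I(\xi_I)-\Lambda\tau\big)_+\le K(f)\,\Xi .\tag{18}$$

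We now treat the unfilled levels, on which $L_I\le P(I)$. Let $G$ be the number of unfilled levels with $n_j>32(j+1)$. When $n_j>32(j+1)$, the binomial Chernoff bound and $n_j\ge n2^{-j-2}$ give
$$\mathbb P(k_j<n_j/2)\le e^{-n_j/8}\le\frac{16}{n_j}e^{-2(j+1)}\le\frac{2^{j+6}e^{-2(j+1)}}n .$$
Hence $\mathbb EG\le C/n\le CK(f)$.

The unfilled cubes of a partition $m$ contribute at most $1$ to $L_m$, and hence at most $32\upsilon_m+G$ by (14). An unfilled level with $n_j\le32(j+1)$ has $L_I\le1\le32\tau$ for all its cubes. The other unfilled levels contribute at most $G$ to $\sum_IL_I$.

On filled levels $L_I\le C_2u_I(\xi_I)$. With $\kappa\ge C_2\Lambda+32$, inequalities (17) and (18) therefore give $\Delta(f)\le2C_2K(f)\,\Xi+2G$. Taking expectations proves the lemma. ∎

*Proof of Theorem 2.* Fix $\kappa$ as in Lemma 6. By Lemma 3 and the definition of $\hat f$,
$$h^2(f,\hat f)\le C\{2K(f)+2\Delta(f)+1/n\}.$$
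We take expectations and use Lemma 6 and $1/n\le K(f)$. ∎

### 4.3. Proof of Proposition 5

Let $U$ attain $\varepsilon_I(f)$. Since $\varepsilon_I^2(f)\le P(I)$, we have $\int_I|f-U^2|\le3\varepsilon_I(f)\sqrt{P(I)}$. By the definition of $\hat U_I$,
$$|\mu_I(f)-\mu_I(\hat U_I^2)|_\infty\le2|Z_I-\mu_I(f)|_\infty+3\varepsilon_I(f)\sqrt{P(I)} .$$
Lemmas 1 and 2, with $B=I$ and $g=\hat U_I^2$, then give $h^2(f,\hat f_m)\le C\{h^2(f,F_m)+L_m\}$.

Let $z$ be the first coordinate of $Z_I$. Then
$$\big(\sqrt z-\sqrt{P(I)}\big)^2\le2v\big(P(I),|z-P(I)|\big)\le2L_I .$$
So (11) yields
$$\widehat{\operatorname{pen}}(m)\le2\operatorname{pen}(m)+2L_m,\qquad\operatorname{pen}(m)\le(2/\eta)\widehat{\operatorname{pen}}(m)+2\eta L_m .$$
Also $L_m\le\kappa\operatorname{pen}(m)+\Delta(f)$. Taking $\eta=1/(4\kappa)$, we obtain for all $m$
$$\widehat{\operatorname{pen}}(m)\le C\{\operatorname{pen}(m)+\Delta(f)\},\qquad h^2(f,\hat f_m)\le C_4\,O_m,$$
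where $O_m=h^2(f,F_m)+\widehat{\operatorname{pen}}(m)+\Delta(f)$.

Set $\kappa'=2C_4$. If $m'$ refines $m$, then $O_{m'}\le O_m+\widehat{\operatorname{pen}}(m')$, and so
$$h^2(\hat f_m,\hat f_{m'})\le4C_4O_m+\kappa'\widehat{\operatorname{pen}}(m').$$
It follows that $\kappa'\widehat{\operatorname{pen}}(m)\le\Gamma(m)\le CO_m$, the first inequality coming from $m'=m$.

Now take $m'=m\vee\hat m$. Then
$$\widehat{\operatorname{pen}}(m')\le\widehat{\operatorname{pen}}(m)+\Gamma(\hat m)/\kappa'\le CO_m,$$
and therefore
$$h^2(f,\hat f_{\hat m})\le2h^2(f,\hat f_{m'})+2\{\Gamma(\hat m)+\kappa'\widehat{\operatorname{pen}}(m')\}\le CO_m .$$
Normalisation projects $\sqrt{\hat f_{\hat m}}$ onto the unit sphere of $L^2$, so it multiplies the loss by at most $4$. We conclude with Lemma 6 and $K(f)\le h^2(f,F_m)+\operatorname{pen}(m)$. ∎

### 4.4. Proofs of the upper bounds in Theorems 4, 6 and 7

For Theorem 4(i), put $\Sigma=\sum_j(j+1)/\rho_j^2$ and $w_j=(j+1)/(\Sigma\rho_j^2)$. By (2), inequality (4) holds with $A=1+18\Sigma/N$ and without its last term. Theorem 2 gives $A^*\le C(1+\Sigma/N)$.

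In the rest of this subsection, constants may depend on the class parameters. We use the adaptive approximation scheme of [DY90]. We include the argument because we need the number of cells at each level.

**Lemma 7.** *Let $q\in\{1,2\}$ and $\beta>d(1/p-1/q)_+$. There are $C,\nu>0$ with the following property. For every $g\in B^\beta_{p,\infty}(R)$ and every integer $J\ge0$, there is a finite dyadic partition $m$, with no cube of level less than $J$, such that*
$$|m\cap\mathcal I_j|\le C2^{dJ}2^{-\nu(j-J)}\qquad(j\ge J),$$
*and a piecewise polynomial $s$ on $m$, of degree at most $\lfloor\beta\rfloor$, such that $\|g-s\|_q^q\le C2^{-q\beta J}$.*

*Proof.* Decreasing $p$ to $q$ if necessary, assume $p\le q$. Put $\gamma=\beta-d(1/p-1/q)>0$ and $k=\lfloor\beta\rfloor+1$. Let $U_I\in\mathcal P_{k-1}$ be a best approximation of $g$ in $L^p(I)$, with error $e_I$.

Whitney's inequality [DL04], written with the averaged modulus of smoothness [DP88], states that for $0<p<\infty$ and a cube $I$ of side $t$,
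$$e_I^p\le Ct^{-d}\int_{|z|\le\sqrt d\,t}\int_{\{x:\ x,\,x+kz\in I\}}|\nabla_z^kg(x)|^p\,dx\,dz .$$
Summing over $\mathcal I_j$ gives $\sum_{I\in\mathcal I_j}e_I^p\le C2^{-j\beta p}$. In particular $\sum_{I\in\mathcal I_j}U_I\mathbf 1_I\to g$ in $L^p$.

If $B'$ is a child of $B\in\mathcal I_i$, then $e_{B'}\le e_B$, and equivalence of quasi-norms gives
$$\|U_{B'}-U_B\|_{L^q(B')}\le C2^{id(1/p-1/q)}e_B .$$
By telescoping, Fatou's lemma and $p\le q$, every $I\in\mathcal I_j$ satisfies
$$E_I:=\|g-U_I\|_{L^q(I)}\le C\sum_{i\ge j}2^{id(1/p-1/q)}\Big(\sum_{B\in\mathcal I_i,\,B\subset I}e_B^p\Big)^{1/p}.$$
As a sequence indexed by $I\in\mathcal I_j$, the $i$th term has $\ell^p$ quasi-norm at most $C2^{-i\gamma}$. The $\min\{p,1\}$th power of this quasi-norm is subadditive, so $\sum_{I\in\mathcal I_j}E_I^p\le C2^{-j\gamma p}$.

Start from $\mathcal I_J$ and split a cube whenever $E_I>\eta:=2^{-J(\beta+d/q)}$. Since $p(\beta+d/q)=\gamma p+d$, the number of cubes split at level $j$ is at most
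$$C2^{-j\gamma p}\eta^{-p}=C2^{dJ}2^{-\gamma p(j-J)} .$$
The process therefore stops, and the counts hold with $\nu=\gamma p$. Finally $s=\sum_{I\in m}U_I\mathbf 1_I$ satisfies $\|g-s\|_q^q\le|m|\eta^q\le C2^{-q\beta J}$. ∎

Let $N'=N$ for Theorem 6 and $N'=N/\log N$ for Theorem 7(i). Let $J$ be the least integer with $2^{J(q\beta+d)}\ge\sqrt{N'}$. For Theorem 6 we take $r=\lfloor\beta\rfloor$, $\ell=\lceil\log^2N\rceil$ and $w_j=\frac13(1+|j-J|)^{-2}$. In both theorems the weights sum to at most $1$. Since $J\le C\log N$, (2) gives in both cases
$$\sigma_j^2\le C(1+j-J)^2/N'\qquad(j\ge J).$$

Apply Lemma 7 to $g=f^{1/q}$. The partition $m$ has depth at most $C(J+1)$, so $m\in\mathcal M_\ell$ for $N$ large.

If $q=2$, then $s^2\in F_m$ and $2h^2(f,s^2)\le\|g-s\|_2^2$. If $q=1$, then $s$ is piecewise constant, so $|s|\in F_m$ and $2h^2(f,|s|)\le\|f-s\|_1$. Moreover $|m|\le C2^{dJ}$ and $\sum_{I\in m}\sigma_{j(I)}^2\le C2^{dJ}/N'$. Theorem 2 and (5) now give
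$$\mathbb E\,h^2(f,\hat f)\le C\big(2^{-q\beta J}+2^{dJ}/\sqrt{N'}\big)\le C(N')^{-\theta_q(\beta)}.\qquad∎$$

### 4.5. Proofs of the lower bounds

Fix a procedure, with $\alpha\le1$. The starting point is that all scales share one information budget. Trace bounds of this kind are known [DJW18, ACT20], and they are used across resolutions in [CCV25, LCH26]. The logarithmic cost of locating one cell among many appears in [BS15].

Let $\bar Q_i=\int Q_i(\cdot\mid x)\,dx$. By (1), the measure $dx\,Q_i(dy\mid x)$ has a density $g_i(x,y)\in[e^{-\alpha},e^\alpha]$ with respect to $dx\otimes\bar Q_i$. For $\psi\in L^2(\Omega)$ with zero integral, define
$$T(\psi)=\sum_{i=1}^n\int\Big(\int\psi(x)\big(g_i(x,y)-1\big)\,dx\Big)^2\bar Q_i(dy).$$
For any orthonormal family of such functions, Bessel's inequality gives
$$\sum_kT(\psi_k)\le n(e^\alpha-1)^2\le3N.\tag{19}$$
Let $\mathbb P_f$ be the law of $(Y_1,\dots,Y_n)$. Under any $f'$, the density of $Y_i$ with respect to $\bar Q_i$ is at least $1/e$. Bounding each individual Kullback–Leibler divergence by the $\chi^2$ divergence, we get for bounded densities $f,f'$
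$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})\le e\,T(f-f').\tag{20}$$

**Lemma 8.** *Let $\psi_1,\dots,\psi_M$ be orthonormal, with disjoint supports, zero integrals and common supremum norm $s$. Let $f_0$ be a density equal to $b>0$ on their supports, and put*
$$f_\epsilon=f_0+\frac b{2s}\sum_k\epsilon_k\psi_k,\qquad\epsilon\in\{-1,1\}^M .$$
*If $b^2\sum_kT(\psi_k)\le M^2/6$, then the risk at some $f_\epsilon$ is at least $Mb/(192s^2)$.*

*Proof.* This is Assouad's argument. One support has volume at most $1/M$, so $s^2\ge M$. Changing $\epsilon_k$ gives a divergence of at most $eb^2T(\psi_k)/s^2$ by (20). By Pinsker's and Jensen's inequalities, the total variation distance between neighbours, averaged over $k$ and $\epsilon$, is at most $\sqrt{e/12}<1/2$. Any estimator of the signs therefore makes at least $M/4$ errors on average.

On the support of $\psi_k$, the two versions of $\sqrt{f_\epsilon}$ are at squared $L^2$ distance at least $b/(6s^2)$. Estimate $\epsilon_k$ by the version nearer to $\sqrt{\hat f}$. Each error then contributes at least $b/(48s^2)$ to $h^2(f_\epsilon,\hat f)$. ∎

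In what follows, $H=\{x\in\Omega:x_1<1/2\}$.

#### 4.5.1. Lower bounds in Theorem 4

For a dyadic cube $I$, let $\chi_I$ equal $1$ and $-1$ on the two halves of $I$ in the first coordinate, and $0$ elsewhere. The functions $\chi_I/\sqrt{|I|}$ are orthonormal.

For $j\ge2$, let $T_j$ be the sum of $T(\chi_I/\sqrt{|I|})$ over the $M_j=2^{d(j-1)-1}$ cubes $I\in\mathcal I_{j-1}$ contained in $H$. By (19), $\sum_jT_j\le3N$.

For a small constant $c_0>0$, define
$$t_j=\min\big\{2^{-dj},\sqrt{c_0j/T_j}\big\},\qquad b=2^{dj}t_j\le1,$$
and consider the densities
$$f_0=b\mathbf 1_H+(2-b)\mathbf 1_{\Omega\setminus H},\qquad f_{I,\pm}=f_0\pm\frac b2\chi_I .$$
We claim that
$$\max_{I,\pm}\mathbb E\,h^2(f_{I,\pm},\hat f)\ge ct_j.\tag{21}$$

The $M'=2M_j\ge2$ densities $f_{I,\pm}$ are at pairwise squared Hellinger distance at least $t_j/48$. By (20), their average divergence from $\mathbb P_{f_0}$ is at most $Ct_j^2T_j$. This is at most $\frac16\log M'$ if $c_0$ is small.

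Index their laws by $k$, and let $E_k$ be the event that a given test selects $k$. The entropy inequality gives
$$\mathbb P_k(E_k)\log M'\le\mathrm{KL}(\mathbb P_k,\mathbb P_{f_0})+\log\big(1+(M'-1)\mathbb P_{f_0}(E_k)\big).$$
We average over $k$, using Jensen's inequality and $\log(2-1/M')\le\frac23\log M'$. The average probability of success is then at most $5/6$, a form of Fano's inequality. Applying it to the test that selects the density nearest to $\hat f$ proves (21).

Set $j_*=\min\{\ell,\,2+\lfloor(\log_2N)/(3d)\rfloor\}$. Then $j_*\ge c\ell$ and $4^{dj_*}\le CN^{2/3}$.

*Part (i).* Suppose that (9) holds, and let $2\le j\le j_*$. The density $f_{I,\pm}$ is a histogram on the coarsest partition of $\mathcal M_\ell$ that contains the children of $I$. This partition has at most $2^d$ cubes at each level $1,\dots,j$, and $f_{I,\pm}\ge b/2$. As $(\rho_j)$ is non-decreasing, the right-hand side of (9) is at most
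$$CA\rho_j^2\sum_{k\le j}2^{dk}/b\le CA\rho_j^2/t_j .$$
Comparison with (21) gives $\rho_j^{-2}\le CA\,t_j^{-2}$. Hence
$$\sum_{j=2}^{j_*}\frac j{\rho_j^2}\le CA\sum_{j=2}^{j_*}\big(j4^{dj}+T_j\big)\le CAN .$$
The terms $j=0,1$ are controlled by the term $j=2$. By monotonicity, the terms $j>j_*$ sum to at most $C\ell^2/\rho_{j_*}^2\le C\sum_{j=2}^{j_*}j/\rho_j^2$. Thus $\sum_j(j+1)/\rho_j^2\le CAN$. Together with $A\ge1$, this is the required lower bound.

*Parts (ii) and (iii).* Since $\sum_jT_j\le3N$, some $j\in[\max\{2,j_*/2\},j_*]$ has $T_j\le6N/j_*\le CN/\ell$. For this level, $j\ge c\ell$ and $2^{-dj}\ge cN^{-1/3}\ge c\ell/\sqrt N$. Hence $t_j\ge c\ell/\sqrt N$. When $d=1$, each $f_{I,\pm}$ has at most five pieces, so (21) proves (iii).

For (ii), apply Lemma 8 to the $M_j$ functions $\chi_I/\sqrt{|I|}$ of the same level, for which $s^2=2M_j$. Take $f_0$ as above, but now with $b=\min\{1,M_j/\sqrt{6T_j}\}$. Every $f_\epsilon$ is a histogram on $\mathcal I_j$, so $2^{dj}\rho\ge cb$. Therefore
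$$\rho\ge c\min\{2^{-dj},T_j^{-1/2}\}\ge c\sqrt{\ell/N}.\qquad∎$$

#### 4.5.2. Lower bounds in Theorems 6 and 7

It suffices to treat $p=\infty$. For Theorem 6, put $\beta_2=\beta$.

Let $\Psi$ be a tensor product of compactly supported Daubechies wavelets of class $C^{\lfloor\beta_2\rfloor+1}$ [Dau92]. It has zero integral, and the functions $2^{dj/2}\Psi(2^jx-z)$, for $j\in\mathbb Z$ and $z\in\mathbb Z^d$, are orthonormal. For each large $j$, choose $M_j\asymp2^{dj}$ of them, with indices $z_k$, whose supports are disjoint and contained in $H$. Let $T_j$ now be the sum of their values of $T$. Again $\sum_jT_j\le3N$.

Fix a smooth $\zeta\ge0$ that vanishes on $H$ and satisfies $\int_\Omega\zeta^q=1$. Let $\beta\le\beta_2$ and $0<t\le2^{-j\beta}$. By continuity, there is $\lambda\in[0,1]$ such that $f_0=(t+\lambda\zeta)^q$ is a density. It equals $b=t^q$ on $H$. The densities of Lemma 8 then satisfy
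$$f_\epsilon^{1/q}(x)=t+\lambda\zeta(x)+t\sum_k\Phi_{\epsilon_k}(2^jx-z_k),\qquad\Phi_\pm=\Big(1\pm\frac\Psi{2\|\Psi\|_\infty}\Big)^{1/q}-1 .$$

The functions $\Phi_\pm$ are as smooth as $\Psi$, and the terms of the sum have disjoint supports. The difference of order $\lfloor\beta\rfloor+1$ and step $z$ of the last term is therefore bounded by
$$Ct\min\big\{1,(2^j|z|)^{\lfloor\beta\rfloor+1}\big\}\le Ct2^{j\beta}|z|^\beta\le C|z|^\beta .$$
The difference of $t+\lambda\zeta$ is also at most $C|z|^\beta$. Hence every $f_\epsilon$ lies in $\mathcal F_q(\beta,\infty,R_0)$, with $R_0$ depending only on $\beta_2$ and $d$.

Suppose that
$$T_j\le C_5\,2^{2j(q\beta+d)}.\tag{22}$$
Then the hypothesis of Lemma 8 holds with $t=c_12^{-j\beta}$, for $c_1\le1$ small enough in terms of $C_5$. As $s^2\le CM_j$, the maximal risk over the class is at least $c2^{-jq\beta}$.

For Theorem 6, let $j$ be the least integer with $2^{2j(q\beta+d)}\ge N$. Then (22) holds with $C_5=3$, and the lower bound is $cN^{-\theta_q(\beta)}$.

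For Theorem 7(ii), define $\beta(j)$ by $2^{2j(q\beta(j)+d)}=N/\log N$. For $N$ large, at least $c\log N$ integers $j$ have $\beta(j)\in[\beta_1,\beta_2]$, and all of them are of order $\log N$. One of them satisfies $T_j\le CN/\log N$, which is (22) with $\beta=\beta(j)$. The maximal risk for this $\beta$ is at least
$$c2^{-jq\beta}=c(\log N/N)^{\theta_q(\beta)}.\qquad∎$$
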